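\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newcommand{\tsp}{{\rm T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bb}{{\bf b}}
\newcommand{\be}{{\bf e}}
\newcommand{\bW}{{\bf W}}
\newcommand{\bL}{{\bf L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dfc}{def}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{Sharp Representer Theory at Linear Width for Neural Networks\\ of Arbitrary Depth, Topology and Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

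\begin{abstract}
This paper determines how many neurons are needed to match a network of unlimited width on $N$ training points without giving up control of its norms. We prove a representer theorem for every acyclic topology and every choice of activations: any network can be replaced by one with $O(N/\epsilon^2)$ distinct neurons per layer and exactly the same training outputs, while every singular value of every weight matrix grows by a factor of at most $1+\epsilon$ and the weight-decay cost by a factor of at most $1+\epsilon^2$. For ReLU networks the bound applies to the width itself. Previous width bounds for deep networks with weight decay were of order $N^2$ and required homogeneous activations. We then prove matching lower bounds, by encoding a linearity test in a training set. For ReLU networks, the width needed to come within a factor $1+\epsilon$ of the unlimited-width optimum is $\Theta(\min\{N/\epsilon^2,N^2\})$ for spectral norms at each fixed depth, and $\Theta(\min\{N/\epsilon,N^2\})$ for weight decay. Finally, we show that spectrally bounded ReLU networks of any topology give the unit ball of a reproducing kernel Banach space with an exact representer theorem, and that the width needed to make all sublevel sets of a convex training loss connected is of order $N^2$.
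\end{abstract}

\section{Introduction}

Representer theorems reduce learning in an infinite-dimensional space to a finite problem whose size is set by the number $N$ of training points. In a reproducing kernel Hilbert space, $N$ kernel sections suffice \citep{SHS}. Shallow ReLU networks with weight decay correspond to a reproducing kernel Banach space (RKBS), and for scalar outputs $N$ neurons suffice \citep{Bach,PN21}. Much work has gone into extending such statements to deep networks \citep{Unser,PN22,Jacot,Shenouda,Bartolucci,Heeringa}.

For the norms most often used to control deep networks, the picture is incomplete. With weight decay, the best width bounds we know are of order $N^2$ and need homogeneous activations \citep{Jacot,Shenouda}. For spectral norms, Shilton, Gupta, Rana and Venkatesh \citep{Shilton} proposed a global RKBS model covering arbitrary topologies and very general activations. They remarked that non-reflexivity seems to stand in the way of a representer theory for it. Their own representer theory describes one unregularized gradient step in a layered network, and they named general topologies and regularization as open directions. Underneath these issues is a basic question about over-parameterization: how wide must a network be before further width is of no use?

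We answer this question up to constant factors, with three results:
\begin{enumerate}
\item Global representer theory (Theorem \ref{th:rep}): for any topology and any activations, $H$ distinct neurons per node reproduce the training outputs of an arbitrarily wide network exactly, once $H$ exceeds a constant multiple of $N$. The price is a factor $1+O(\sqrt{N/H})$ in every singular value and a factor $1+O(N/H)$ in weight decay. The constants do not depend on the depth, the dimensions or the data.
\item Matching lower bounds (Theorem \ref{th:lower}): for ReLU networks, both prices are unavoidable throughout the range $N\lesssim H\lesssim N^2$. The bounds hold against all networks of width $H$, however they are constructed. For spectral norms they hold at every depth, and also for one hidden layer with a scalar output.
\item Geometry of the global model (Theorems \ref{th:rkbs} and \ref{th:path}): with homogeneous activations, the spectrally bounded networks of all widths form a convex set of functions. At linear width, every such network has a non-increasing path to the unlimited-width optimum of a convex loss, provided the norm bounds are relaxed by a factor $1+\epsilon$. At quadratic width no relaxation is needed.
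\end{enumerate}
We use the setting of \citep{Shilton}, but none of its results.

\subsection{Notation}

We write $[a]_+=\max\{a,0\}$, and scalar functions act elementwise on vectors. The standard basis vectors are $\be_k$. A matrix ${\bf A}$ has rows ${\bf A}_{k:}$, columns ${\bf A}_{:k}$, pseudo-inverse ${\bf A}^+$ and singular values $\sigma_1({\bf A})\ge\sigma_2({\bf A})\ge\cdots$, continued by zeros. Its spectral, Frobenius and nuclear norms are $\|{\bf A}\|_2$, $\|{\bf A}\|_F$ and $\|{\bf A}\|_*$, and $|{\bf A}|_1$ is the sum of the absolute values of its entries. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

\section{Setting and Assumptions}\label{sec:setup}

An {\em architecture} is a directed acyclic graph with input node $-1$, hidden nodes $0,\dots,D-2$ and output node $D-1$, numbered in topological order. Each edge $i\to j$ carries an activation $\tau^{[i,j]}:\R\to\R$. A network $\Theta$ assigns a finite width to each hidden node, a matrix to each edge and a bias to each non-input node. It computes
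\begin{equation}\label{eq:net}
\bz^{[-1]}(\bx)=\bx,\qquad
\bz^{[j]}(\bx)=\sum_{i\to j}\bW^{[i,j]}\tau^{[i,j]}\big(\bz^{[i]}(\bx)\big)+\bb^{[j]},\qquad
{\bf f}(\bx;\Theta)=\bz^{[D-1]}(\bx).
\end{equation}
The weight matrix $\bW^{[j]}$ of node $j$ is formed by placing the matrices $\bW^{[i,j]}$ side by side. We consider two ways of controlling a network, namely spectral bounds and weight decay:
\[
\mathbb{W}=\big\{\Theta:\|\bW^{[j]}\|_2\le\mu^{[j]},\ \|\bb^{[j]}\|_2\le\beta^{[j]}\ \ \forall j\big\},\qquad
\Omega(\Theta)=\sum_j\big(\|\bW^{[j]}\|_F^2+\|\bb^{[j]}\|_2^2\big).
\]
The set $\mathbb{W}$ contains networks of all widths, and $(1+\epsilon)\mathbb{W}$ denotes the same set with all bounds multiplied by $1+\epsilon$.

The training inputs $\bx_1,\dots,\bx_N$ are arbitrary, and the activations need not even be continuous. We call the architecture {\em homogeneous} if every activation has the form $a[\zeta]_++a'[-\zeta]_+$. Two examples recur:
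\begin{enumerate}
\item Feedforward ReLU: ${\bf f}(\bx)=\bW^{[D-1]}[\cdots[\bW^{[0]}\bx]_+\cdots]_+$, with no biases.
\item ResNet: a feedforward ReLU network with additional skip edges, on which the activation is the identity and the matrix is fixed at ${\bf I}$.
\end{enumerate}

\begin{definition}[Effective width]
Two neurons of a hidden node are {\em clones} if they have the same incoming weights, bias and outgoing weights. The {\em effective width} of the node is the number of its neurons when clones are counted once. The width and effective width of a network are the maxima over its hidden nodes.
\end{definition}

A network of effective width $H$ can be stored and evaluated as a network of width $H$. In a homogeneous architecture the two notions are interchangeable for norms as well. A group of $s$ clones can be replaced by one neuron with its incoming weights, bias and outgoing weights multiplied by $\sqrt s$. This changes neither the function, nor the singular values, nor the bias norms.

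For general activations, effective width is the only one of the two that can be bounded in terms of $N$. For instance, if $\tau(0)=1$, an unbiased shallow network of width $H$ with a unit output vector can take the value $\sqrt H$ at $\bx={\bf 0}$. Matching this one value with an output vector of norm $2$ takes $H/4$ neurons.

Let $q$ be the largest number of different non-linear activations on the edges leaving one hidden node. Usually $q=1$. Throughout,
\[
r=(q+1)N+1\quad\text{in general},\qquad r=2N+1\quad\text{for homogeneous architectures}.
\]

\subsection{Related Work - Representers, Pruning and Sparsification}

The closest results are those of Jacot, Golikov, Hongler and Gabriel \citep{Jacot} and of Shenouda, Parhi, Lee and Nowak \citep{Shenouda}. They apply Carath\'eodory's theorem to homogeneous networks with weight decay, and obtain optimal networks of width $N(N+1)$ and $N^2$ respectively, with refinements in terms of ranks. The first paper also gives an example needing $N^2/4$ neurons for exact optimality. Our exact quadratic bound uses the same Carath\'eodory argument. Our concern is what happens below quadratic width.

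Other deep representer theorems optimize the activations \citep{Unser} or use variation norms in each layer \citep{PN22,Bartolucci}. Width $N$ is available for chains of $\ell_1$-type spaces \citep{Heeringa}; see also \citep{Nakhleh} for spaces of this kind. Such constraints act on one neuron at a time and do not control Frobenius or spectral norms.

Selecting neurons and refitting the next layer is a familiar pruning step \citep{Suzuki,Chee}, analyzed there through the approximation error of the output. We keep the training outputs exact and analyze the norms. We select neurons by spectral sparsification \citep{BSS} and by the solution of the Kadison--Singer problem \citep{MSS,KLS}, iterating the latter as in \citep{NOU,FY}. Related questions in convex geometry concern $2$-summing norms computed with few vectors \citep{TJ} and contact points of convex bodies \citep{Sri}.

Lower bounds of order $N/\epsilon^2$ are known for graph sparsifiers \citep{Andoni,Carlson}, and our use of disjoint dense bipartite blocks follows \citep{Andoni}. These bounds do not apply to networks directly, because a neuron is an arbitrary real vector rather than an edge. Indeed, any $N\times N$ graph Laplacian is a sum of $N$ rank-one matrices. We use the linearity test of \citep{BLR,BCHKS} to force neurons to behave like edges.

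Connected sublevel sets are known for wide unconstrained networks \citep{Nguyen}, and descent paths for regularized sums of parallel subnetworks \citep{HV}. Our paths follow the prune-and-exchange pattern of \citep{Kuditipudi}, where the ability to prune is an assumption.

\section{Reweighting of Hidden Neurons}\label{sec:reweight}

Our upper bounds all come from one operation. Fix a network $\Theta$. For each hidden node $j$, let $\Pi_j$ be the orthogonal projector onto
\[
\mathcal{U}_j={\rm Span}\big\{\bb^{[j]},\ \bz^{[j]}(\bx_l),\ \tau^{[j,j']}(\bz^{[j]}(\bx_l))\ :\ l\le N,\ j\to j'\big\}.
\]
However wide the node is, $\dim\mathcal{U}_j\le r$. In the homogeneous case this holds because all the listed vectors are combinations of $\bb^{[j]}$ and the vectors $[\pm\bz^{[j]}(\bx_l)]_+$.

Give neuron $k$ of node $j$ a multiplicity $s^{[j]}_k\ge0$, and define a matrix ${\bf T}_j$ in one of two ways:
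\begin{enumerate}
\item Cloning (any architecture, integer multiplicities): ${\bf T}_j$ consists of $s_k^{[j]}$ copies of the row $\be_k^\tsp$, for each $k$.
\item Rescaling (homogeneous architecture, real multiplicities): ${\bf T}_j=\diag({\bf s}^{[j]})^{1/2}$.
\end{enumerate}
In both cases ${\bf T}_j^\tsp{\bf T}_j=\diag({\bf s}^{[j]})$, and $\tau({\bf T}_j\bz)={\bf T}_j\tau(\bz)$ for each activation $\tau$. At the input and output nodes set $\Pi_j={\bf T}_j={\bf I}$. The {\em reweighted network} $\Theta'$ is
\begin{equation}\label{eq:reweight}
\bW'^{[i,j]}=\bL_j\bW^{[i,j]}\bL_i^+,\qquad \bb'^{[j]}=\bL_j\bb^{[j]},\qquad\text{where }\bL_j={\bf T}_j\Pi_j.
\end{equation}

\begin{lemma}\label{lem:reweight}
Let $0\le\delta<1$ and suppose $\|\Pi_j\diag({\bf s}^{[j]})\Pi_j-\Pi_j\|_2\le\delta$ at every hidden node. Then $\bz'^{[j]}(\bx_l)={\bf T}_j\bz^{[j]}(\bx_l)$ for all $j,l$, so the training outputs are unchanged. Moreover
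\begin{gather*}
\sigma_k(\bW'^{[j]})\le\sqrt{\tfrac{1+\delta}{1-\delta}}\,\sigma_k(\bW^{[j]}),\qquad
\|\bb'^{[j]}\|_2\le\sqrt{1+\delta}\,\|\bb^{[j]}\|_2,\\
\Omega(\Theta')\le\Big(1+\frac{2\delta^2}{1-\delta}\Big)\Omega(\Theta)+\sum_{j\ {\rm hidden}}\sum_k\big(s_k^{[j]}-1\big)\theta_k^{[j]},
\end{gather*}
where the numbers $\theta_k^{[j]}$ do not depend on the multiplicities.
\end{lemma}

Each surviving neuron reproduces its old values on the training set, up to a known scale. Errors therefore do not propagate, and the nodes can be treated independently. It remains to find sparse multiplicities.

\begin{lemma}\label{lem:sparse}
Let ${\bf v}_k$ be finitely many vectors such that $\Pi=\sum_k{\bf v}_k{\bf v}_k^\tsp$ is an orthogonal projector of rank at most $r$. Let $\theta_k\in\R$ and $0<\delta\le\frac12$. There are integers $s_k\ge0$, at most $240^2r/\delta^2$ of them non-zero, with
\[
\Big\|\sum_ks_k{\bf v}_k{\bf v}_k^\tsp-\Pi\Big\|_2\le\delta\qquad\text{and}\qquad\sum_k(s_k-1)\theta_k\le0.
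\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:upper}. Integrality is what allows arbitrary activations. The last inequality removes the first-order change in weight decay.

\section{Global Representer Theory}\label{sec:rep}

The main upper bound is the following.

\begin{theorem}\label{th:rep}
There is an absolute constant $C_0$ such that, for every architecture, network $\Theta$, inputs $\bx_1,\dots,\bx_N$ and $\epsilon\in(0,1]$, there is a network $\Theta'$ with the same architecture and effective width at most $C_0r/\epsilon^2$ satisfying:
\begin{enumerate}
\item[(i)] ${\bf f}(\bx_l;\Theta')={\bf f}(\bx_l;\Theta)$ for all $l$.
\item[(ii)] $\sigma_k(\bW'^{[j]})\le(1+\epsilon)\sigma_k(\bW^{[j]})$ and $\|\bb'^{[j]}\|_2\le(1+\epsilon)\|\bb^{[j]}\|_2$ for all $j,k$.
\item[(iii)] $\Omega(\Theta')\le(1+\epsilon^2)\Omega(\Theta)$.
\item[(iv)] Each node is a kernel expansion over the training set: for some vectors $\boldsymbol\alpha_l^{[j]}$ and all $\bx$,
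\[
\bz'^{[j]}(\bx)=\sum_{l=1}^N\Sigma^{[j]}(\bx,\bx_l)\boldsymbol\alpha_l^{[j]}+\bb'^{[j]},\qquad
\Sigma^{[j]}(\bx,\tilde\bx)=\sum_{i\to j}\big\langle\tau^{[i,j]}(\bz'^{[i]}(\bx)),\tau^{[i,j]}(\bz'^{[i]}(\tilde\bx))\big\rangle.
\]
\end{enumerate}
For a homogeneous architecture the bound holds for the width of $\Theta'$, and (i)--(iv) can also be achieved with $\epsilon=0$ at width $(N+1)(2N+1)$.
\end{theorem}

The proof is in Appendix \ref{app:upper}. By (ii), a single network $\Theta'$ serves for the spectral norm, all Schatten norms and all rank constraints at once. Unbiased networks remain unbiased.

The constant $C_0$ is large, and Lemma \ref{lem:sparse} is an existence statement. For homogeneous architectures, the same appendix obtains (i), (ii) and (iv) in deterministic polynomial time at any width $H>2N+1$, with $1+\epsilon$ replaced by
\begin{equation}\label{eq:bss}
\frac{\sqrt H+\sqrt{2N+1}}{\sqrt H-\sqrt{2N+1}}.
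\end{equation}
Theorem \ref{th:rep} treats every edge matrix as trainable. For a ResNet the skip matrices can be kept equal to ${\bf I}$. Then (i)--(iii) hold for the trainable parameters, with $r$ replaced by $Dr$.

\subsection{Implication: Regularized Training at Linear Width}

Let $\mathcal{L}(\Theta)\ge0$ be any loss that depends only on the training outputs. Taking $\epsilon^2=C_0r/H$ in Theorem \ref{th:rep} gives:

\begin{corollary}\label{cor:train}
Let $H\ge C_0r$, and let $\inf_H$ denote the infimum over networks of effective width at most $H$. For every architecture and every $\lambda\ge0$,
\[
{\textstyle\inf_H}\,(\mathcal{L}+\lambda\Omega)\le\Big(1+\frac{C_0r}{H}\Big)\inf\,(\mathcal{L}+\lambda\Omega),\qquad
{\textstyle\inf_H}\Big\{\mathcal{L}(\Theta):\Theta\in\big(1+\sqrt{C_0r/H}\big)\mathbb{W}\Big\}\le\inf_{\mathbb{W}}\mathcal{L},
\]
where the infima on the right range over all widths.
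\end{corollary}

\section{Matching Lower Bounds}\label{sec:lower}

Theorem \ref{th:rep} only reuses neurons that are already present. One might hope to do better by choosing new ones, since a layer of width $H$ has of order $HN$ free parameters against only $H$ multiplicities. In the worst case this gains no more than a constant factor.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that the following hold for feedforward ReLU networks whenever $N\le H\le cN^2$. In each part the training set has $N$ points, $\|\bx_l\|_2\le1$, and the input and output dimensions are at most $N$.
\begin{enumerate}
\item[(a)] For every $D\ge2$, some training set is interpolated by a network with $\|\bW^{[j]}\|_2\le1$ for all $j$, while every interpolating network whose first hidden layer has width at most $H$ satisfies
\[
\prod_j\|\bW^{[j]}\|_2\ge1+c\sqrt{N/H}.
\]
\item[(b)] For $D=2$, part (a) holds with scalar labels.
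\item[(c)] For $D=2$, some training set has a minimum interpolation cost $\Omega^\star\in(0,\infty)$ over all widths, while every interpolating network of width at most $H$ satisfies $\Omega\ge(1+cN/H)\,\Omega^\star$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. We build a training set that rewards a neuron for passing a list of $O(N)$ parity checks. The neurons that pass them all correspond to the edges of a complete bipartite graph, and the data specify a subgraph with many more than $H$ edges. A narrow network must omit most of these edges and make up for them by moving the neurons it keeps, by a relative amount of order $\sqrt{N/H}$. Under spectral constraints this movement crosses kinks of the ReLU and has a first-order cost. Under weight decay its cost is at least of second order.

Part (b) contrasts with weight decay, where $N$ neurons are exactly optimal for one hidden layer and a scalar output. Under spectral norms, the same architecture can need order $N^2$.

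\subsection{Implication: The Width Required for Near-Optimality}

Say that a width is {\em $\epsilon$-sufficient} for a cost if, on every training set of size $N$, each feedforward ReLU network has its outputs matched by a network of that width and the same depth with at most $1+\epsilon$ times its cost.

\begin{corollary}
For $N\ge C$ and $0\le\epsilon\le c$, the least $\epsilon$-sufficient width is
\[
\begin{array}{ll}
\Theta\big(\min\{N/\epsilon^2,\,N^2\}\big)&\text{for the product of spectral norms, at each fixed depth }D\ge2,\\[2pt]
\Theta\big(\min\{N/\epsilon,\,N^2\}\big)&\text{for weight decay, over all depths simultaneously.}
\end{array}
\]
\end{corollary}

The upper bounds follow from Theorem \ref{th:rep} with parameter $\epsilon/2D$, $\sqrt\epsilon$ or $0$. The lower bounds follow from Theorem \ref{th:lower}.

\section{Geometry of the Global Model}\label{sec:geometry}

In this section the architecture is homogeneous and the inputs lie in the Euclidean unit ball $\mathbb{X}$. Recall that an RKBS on $\mathbb{X}$ is a Banach space of functions on which point evaluation is continuous. Placing two networks side by side does not increase their spectral norms, and this leads to:

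\begin{theorem}\label{th:rkbs}
The set $\mathcal{F}=\{{\bf f}(\cdot;\Theta):\Theta\in\mathbb{W}\}$ is convex and symmetric, and its uniform closure is the unit ball of an RKBS $\mathcal{B}$. For every ${\bf f}\in\mathcal{B}$ there is $\Theta\in\mathbb{W}$ of width at most $(N+1)(2N+1)$ such that ${\bf f}(\bx_l)=\|{\bf f}\|_{\mathcal{B}}\,{\bf f}(\bx_l;\Theta)$ for all $l$.
\end{theorem}

This is an exact representer theorem for spectrally bounded networks of any topology, and it makes no use of reflexivity. By Theorem \ref{th:lower}, the order $N^2$ cannot be reduced.

\subsection{Application: Descent Paths and Connected Sublevel Sets}

Call a continuous path of networks {\em straight} if its training outputs move monotonically along a line segment, possibly with pauses.

\begin{theorem}\label{th:path}
Let all hidden nodes have width $H$, where either $\epsilon\in(0,1]$ and $H\ge3C_0r/\epsilon^2$, or $\epsilon=0$ and $H\ge3(N+1)(2N+1)$. Let $\Theta_0\in\mathbb{W}$ have these widths, and let $\Theta_1\in\mathbb{W}$ have any widths. Then there is a straight path of width-$H$ networks in $(1+\epsilon)\mathbb{W}$ from $\Theta_0$ to a network with the training outputs of $\Theta_1$. If $\Theta_1$ has the same widths as $\Theta_0$, the path can be chosen to end at $\Theta_1$.

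Conversely, for $2\le H\le cN^2$ there is a training set of size $N$ with scalar labels whose interpolating feedforward ReLU networks with $D=2$, width $H$ and $\|\bW^{[0]}\|_2,\|\bW^{[1]}\|_2\le1$ form a non-empty disconnected set.
\end{theorem}

Both theorems are proved in Appendix \ref{app:geometry}. Suppose the loss is a finite convex function of the training outputs, and take $\Theta_1$ to be a minimizer over $\mathbb{W}$. One exists by Theorem \ref{th:rep} and compactness. Since $\mathcal{F}$ is convex, the loss on the segment is smallest at its end, so it never increases along the path. Taking $\epsilon=0$ and $\Theta_1$ arbitrary shows that all sublevel sets of the constrained problem are connected at quadratic width. The converse shows that a smaller order of width does not suffice.

\section{Conclusions and Future Directions}

We have shown that a number of distinct neurons linear in the sample size reproduces any network on its training set with almost the same norms, for every depth, topology and activation. For ReLU networks we have found the worst-case price of finite width, which is of order $\sqrt{N/H}$ for spectral norms and $N/H$ for weight decay. Both prices persist up to quadratic width and then vanish.

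Several questions remain. Our bound for each layer is independent of depth, but for the product of spectral norms it compounds to $\exp(O(D\sqrt{N/H}))$, and we do not know whether this growth in $D$ occurs. Our lower bounds for weight decay and for scalar outputs use one hidden layer, and smooth activations may allow better rates than the ReLU. Finally, the theory controls the outputs only at the $N$ chosen inputs, and it does not show that gradient descent follows the paths of Theorem \ref{th:path}.

\appendix

\section{Proof of the Global Representer Theory}\label{app:upper}

\subsection{Reweighting - Proof of Lemma \ref{lem:reweight}}

Write ${\bf C}_j=\bL_j^\tsp\bL_j=\Pi_j+{\bf E}_j$. By hypothesis $\|{\bf E}_j\|_2\le\delta$, and ${\bf E}_j={\bf 0}$ at the input and output nodes. Thus ${\bf C}_j$ is invertible on the range of $\Pi_j$, and
\[
\bL_j^+={\bf C}_j^+\bL_j^\tsp,\qquad \bL_j^+\bL_j=\Pi_j,\qquad
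\|\bL_j\|_2\le\sqrt{1+\delta},\qquad\|\bL_j^+\|_2\le1/\sqrt{1-\delta}.
\]

{\bf Training states:} Fix $l$ and omit the argument $\bx_l$. The claim $\bz'^{[j]}={\bf T}_j\bz^{[j]}$ holds at the input node. Suppose it holds for all $i\to j$. Since $\tau^{[i,j]}(\bz^{[i]})$ is in the range of $\Pi_i$,
\[
\bL_i^+\tau^{[i,j]}(\bz'^{[i]})=\bL_i^+{\bf T}_i\tau^{[i,j]}(\bz^{[i]})=\bL_i^+\bL_i\tau^{[i,j]}(\bz^{[i]})=\tau^{[i,j]}(\bz^{[i]}).
\]
Substituting (\ref{eq:reweight}) in (\ref{eq:net}) gives $\bz'^{[j]}=\bL_j\bz^{[j]}={\bf T}_j\bz^{[j]}$.

{\bf Singular values:} We have $\bW'^{[j]}=\bL_j\bW^{[j]}\diag_{i\to j}(\bL_i^+)$. The bound follows from $\sigma_k({\bf AWB})\le\|{\bf A}\|_2\sigma_k({\bf W})\|{\bf B}\|_2$. The bias bound is immediate.

{\bf Weight decay:} Put $\bar\bW^{[i,j]}=\Pi_j\bW^{[i,j]}\Pi_i$, so that $\bW'^{[i,j]}=\bL_j\bar\bW^{[i,j]}\bL_i^+$. We have
\[
\bL_i^+\bL_i^{+\tsp}={\bf C}_i^+=\Pi_i-{\bf E}_i+{\bf F}_i,\qquad
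{\bf F}_i={\bf E}_i{\bf C}_i^+{\bf E}_i,\qquad\|{\bf F}_i\|_2\le\frac{\delta^2}{1-\delta}.
\]
Dropping the edge label,
\begin{align*}
\|\bW'\|_F^2=\tr(\bar\bW^\tsp{\bf C}_j\bar\bW{\bf C}_i^+)
={}&\|\bar\bW\|_F^2+\tr(\bar\bW^\tsp{\bf E}_j\bar\bW)-\tr(\bar\bW{\bf E}_i\bar\bW^\tsp)\\
&-\tr(\bar\bW^\tsp{\bf E}_j\bar\bW{\bf E}_i)+\tr(\bar\bW^\tsp{\bf C}_j\bar\bW{\bf F}_i).
\end{align*}
The second line is at most $\big(\delta^2+\frac{(1+\delta)\delta^2}{1-\delta}\big)\|\bar\bW\|_F^2=\frac{2\delta^2}{1-\delta}\|\bar\bW\|_F^2$. For hidden $j$ and $i$ respectively, the two first-order terms are
\[
\tr(\bar\bW^\tsp{\bf E}_j\bar\bW)=\sum_k(s_k^{[j]}-1)\|\bar\bW_{k:}\|_2^2,\qquad
\tr(\bar\bW{\bf E}_i\bar\bW^\tsp)=\sum_k(s_k^{[i]}-1)\|\bar\bW_{:k}\|_2^2.
\]
Also $\|\bb'^{[j]}\|_2^2=\sum_ks_k^{[j]}(b_k^{[j]})^2$ at hidden nodes, and the output bias is unchanged. Sum over edges and nodes, and use $\|\bar\bW\|_F\le\|\bW\|_F$. This proves the claim with
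\[
\theta_k^{[j]}=(b_k^{[j]})^2+\sum_{i\to j}\|\bar\bW^{[i,j]}_{k:}\|_2^2-\sum_{j\to j'}\|\bar\bW^{[j,j']}_{:k}\|_2^2.\tag*{\qed}
\]

\subsection{Integer Multiplicities - Proof of Lemma \ref{lem:sparse}}

We use the following form of the Kadison--Singer theorem \citep{MSS}, due to Kyng, Luh and Song \citep{KLS}. For any finite family of vectors ${\bf u}_k$ there are signs $\varsigma_k\in\{\pm1\}$ with
\begin{equation}\label{eq:kls}
\Big\|\sum_k\varsigma_k{\bf u}_k{\bf u}_k^\tsp\Big\|_2\le4\Big\|\sum_k\|{\bf u}_k\|_2^2\,{\bf u}_k{\bf u}_k^\tsp\Big\|_2^{1/2}.
\end{equation}

Put $H=240^2r/\delta^2$ and start from $s_k=1$. Suppose the current multiplicities satisfy the two inequalities of the lemma and have support of size $n>H$. We describe one step that reduces the support.

Taking traces, $\sum_ks_k\|{\bf v}_k\|_2^2\le3r/2$. Let $J$ consist of the $\lceil n/2\rceil$ indices in the support with the smallest values of $s_k\|{\bf v}_k\|_2^2$. Each of these values is at most $3r/n$. For $k\in J$, append a coordinate and set
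\[
{\bf u}_k=\big(\sqrt{s_k}\,{\bf v}_k,\ |J|^{-1/2}\big).
\]
Then $\|{\bf u}_k\|_2^2\le5r/n$. The norm of a positive semidefinite block matrix is at most the sum of the norms of its diagonal blocks, so $\|\sum_{k\in J}{\bf u}_k{\bf u}_k^\tsp\|_2\le5/2$. By (\ref{eq:kls}) there are signs with
\[
\Big\|\sum_{k\in J}\varsigma_k{\bf u}_k{\bf u}_k^\tsp\Big\|_2\le15\sqrt{r/n}\le\tfrac12.
\]
The last diagonal entry gives $|\sum_{k\in J}\varsigma_k|\le|J|/2$. Each sign therefore occurs at least $n/8$ times. Reverse all the signs if necessary so that $\sum_{k\in J}\varsigma_ks_k\theta_k\le0$, and replace $s_k$ by $(1+\varsigma_k)s_k$ for $k\in J$.

The new multiplicities are non-negative integers, their support has size at most $7n/8$, and $\sum_ks_k\theta_k$ has not increased. The matrix $\sum_ks_k{\bf v}_k{\bf v}_k^\tsp$ has moved by at most $15\sqrt{r/n}$. Every step starts from a support larger than $H$, and the sizes decrease geometrically. Hence the total movement after any number of steps is at most
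\[
15\sqrt{r/H}\sum_{i\ge0}(7/8)^{i/2}\le240\sqrt{r/H}=\delta.
\]
Both inequalities are therefore maintained, and we may repeat the step until the support has size at most $H$. \qed

\subsection{Proof of Theorem \ref{th:rep}}

At each hidden node apply Lemma \ref{lem:sparse} with ${\bf v}_k=\Pi_j\be_k$, $\theta_k=\theta_k^{[j]}$ and $\delta=\epsilon/2$, and reweight by cloning. Copies of a neuron have equal rows in $\bL_j$ and equal columns in $\bL_j^+={\bf C}_j^+\bL_j^\tsp$, so they are clones. The effective width is at most $C_0r/\epsilon^2$ with $C_0=480^2$. For $\delta\le\frac12$ we have $\sqrt{(1+\delta)/(1-\delta)}\le1+2\delta$ and $2\delta^2/(1-\delta)\le4\delta^2$. Lemma \ref{lem:reweight} now gives (i)--(iii).

For a homogeneous architecture, reweight by rescaling instead. Neurons of multiplicity zero then have zero weights and bias and can be deleted. For $\epsilon=0$, note that $\Pi_j$ lies in the cone generated by the matrices ${\bf v}_k{\bf v}_k^\tsp$, which span a space of dimension at most $r(r+1)/2=(N+1)(2N+1)$. Carath\'eodory's theorem for cones writes $\Pi_j=\sum_ks_k{\bf v}_k{\bf v}_k^\tsp$ with at most that many non-zero $s_k\ge0$. Lemma \ref{lem:reweight} with $\delta=0$ gives (i) and (ii), and (iii) follows from (ii).

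For (iv), let $\boldsymbol\varphi^{[j]}(\bx)$ stack the vectors $\tau^{[i,j]}(\bz'^{[i]}(\bx))$ over $i\to j$. Project each row of $\bW'^{[j]}$ onto the span of $\boldsymbol\varphi^{[j]}(\bx_1),\dots,\boldsymbol\varphi^{[j]}(\bx_N)$. This changes no training state and increases no singular value. It preserves clones, since equal rows stay equal and every vector in the span has equal entries at clones. Afterwards $\bW'^{[j]}=\sum_l\boldsymbol\alpha_l^{[j]}\boldsymbol\varphi^{[j]}(\bx_l)^\tsp$, which is (iv). \qed

\medskip
{\bf The bound (\ref{eq:bss}):} Batson, Spielman and Srivastava \citep{BSS} prove that, if $\sum_k{\bf v}_k{\bf v}_k^\tsp={\bf I}$ in dimension at most $r$ and $H>r$ is an integer, then one can compute in deterministic polynomial time reals $s_k\ge0$, at most $H$ of them non-zero, such that $\sum_ks_k{\bf v}_k{\bf v}_k^\tsp$ has condition number at most $(\sqrt H+\sqrt r)^2/(\sqrt H-\sqrt r)^2$. Apply this in each $\mathcal{U}_j$, scale the $s_k$ so that the extreme eigenvalues have mean $1$, and use Lemma \ref{lem:reweight}.

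{\bf Fixed skip edges:} Group the nodes that are joined by identity skip edges. For each group, use the sum of the spaces $\mathcal{U}_j$, which has dimension at most $Dr$. Choose one vector of multiplicities for the whole group, summing the $\theta_k^{[j]}$ over the group with only trainable edges counted. A group containing the input or output node has fixed width, and for it we set $\Pi_j={\bf T}_j={\bf I}$. Apply (\ref{eq:reweight}) to the trainable edges only. A skip edge $i\to j$ then contributes ${\bf T}_i\bz^{[i]}=\bL_j\bz^{[i]}$ to $\bz'^{[j]}$, so the proof of Lemma \ref{lem:reweight} is unchanged.

\section{Proof of the Lower Bounds}\label{app:lower}

Let $d=4^\nu$. For $i\in\F_2^{2\nu}$ let $\chi_i(a)=(-1)^{i\cdot a}$. For $u:\F_2^{2\nu}\to\R$, the norms $\|u\|_{L^1}$ and $\|u\|_{L^2}$ refer to the uniform probability measure, and $\hat u\in\R^d$ has entries $\hat u_i=d^{-1}\sum_au(a)\chi_i(a)$. Thus $\hat\chi_i=\be_i$ and $\|\hat u\|_2=\|u\|_{L^2}$.

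\subsection{A Linearity Test of Linear Size}

Consider real vectors $\bw=(t,u,u^1,u^2,v,v^1,v^2)$, where $t\in\R$, the functions $u,v$ are defined on $\F_2^{2\nu}=\F_2^\nu\times\F_2^\nu$, and the functions $u^1,u^2,v^1,v^2$ are defined on $\F_2^\nu$. For every $(a,b)\in\F_2^\nu\times\F_2^\nu$ take the three triples of coordinates
\[
\big(u(a,b),u^1(a),u^2(b)\big),\qquad\big(u^1(a),u^1(b),u^1(a+b)\big),\qquad\big(u^2(a),u^2(b),u^2(a+b)\big),
\]
and the corresponding three for $v$. With each of these $6d$ triples $(z_1,z_2,z_3)$ associate the four linear forms
\[
z_1,\qquad z_2,\qquad z_3,\qquad\tfrac12(z_1+z_2+z_3-t).
\]
Let $\E_\ell$ denote the average over the resulting list of $24d$ forms $\ell$, with repetitions kept. If $t=1$ and $z_1,z_2,z_3\in\{\pm1\}$, the fourth form has modulus $1$ when $z_1z_2z_3=1$, and modulus $0$ or $2$ otherwise.

For $i,j\in\F_2^{2\nu}$, the {\em codeword} ${\bf c}_{ij}$ has $t=1$, $u=\chi_i$ and $v=\chi_j$, with $u^1,u^2$ and $v^1,v^2$ the characters into which $\chi_i$ and $\chi_j$ factor. Then $|\ell({\bf c}_{ij})|=1$ for every $\ell$. Define the {\em defect}
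\[
\dfc(\bw)=\E_\ell\,|\ell(\bw)^2-t^2|.
\]

\begin{lemma}\label{lem:sound}
For every $\bw$ there are $i,j$ such that $\xi=u-t\chi_i$ and $\xi'=v-t\chi_j$ satisfy
\[
|t|\big(\|\xi\|_{L^1}+\|\xi'\|_{L^1}\big)+\|\xi\|_{L^2}^2+\|\xi'\|_{L^2}^2\le C\dfc(\bw).
\]
\end{lemma}

\begin{proof}
Replacing $\bw$ by $-\bw$ if necessary, assume $t\ge0$. Put $\gamma_\ell=\big||\ell(\bw)|-t\big|$. Both $t\gamma_\ell$ and $\gamma_\ell^2$ are at most $|\ell(\bw)^2-t^2|$. Let $\bar z\in\{\pm1\}$ be the sign of a coordinate $z$, with $\bar0=1$, so that $|z-t\bar z|=\gamma_z$.

Call a triple violated if $\bar z_1\bar z_2\bar z_3=-1$. For a violated triple, replacing each $z$ by $t\bar z$ gives the fourth form modulus $0$ or $2t$. By the triangle inequality, $t$ is then at most the sum of the four numbers $\gamma_\ell$ belonging to the triple. If $p$ is the fraction of violated triples, it follows that
\[
t^2p\le4t\,\E_\ell\gamma_\ell\le4\dfc(\bw).
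\]

Suppose a sign function $h$ on $\F_2^\nu$ violates a fraction $p'$ of the checks $h(a)h(b)h(a+b)=1$. Expanding in characters gives $1-2p'=\sum_i\hat h_i^3\le\max_i\hat h_i$. So $h$ differs from some character on a fraction at most $p'$ of its domain \citep{BCHKS}. Apply this to $\bar u^1$ and $\bar u^2$, and then use the first family of triples. We find that $\bar u$ differs from some $\chi_i$ on a fraction at most $6p$ of its domain.

Now write $\xi=(u-t\bar u)+t(\bar u-\chi_i)$. Each of the $d$ coordinates of $u$ appears in the list of $24d$ forms. So for the first summand, both $t\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}^2$ are at most $24\dfc(\bw)$. For the second summand, both are at most $24t^2p\le96\dfc(\bw)$. The same argument applies to $v$.
\end{proof}

\subsection{A Graph with No Short Decomposition}

For a non-empty set $G\subset\F_2^{2\nu}\times\F_2^{2\nu}$ of $M$ edges, put
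\[
{\bf A}_G=\frac1M\sum_{(i,j)\in G}\be_i\be_j^\tsp,\qquad{\bf P}_G=\frac1M\sum_{(i,j)\in G}{\bf c}_{ij}{\bf c}_{ij}^\tsp.
\]
An {\em $(H,\eta)$-decomposition} of $G$ is an identity
\begin{equation}\label{eq:dec}
{\bf A}_G=\sum_{k=1}^H\big(t_k\be_{i_k}+\hat\xi_k\big)\big(t_k\be_{j_k}+\hat\xi_k'\big)^\tsp+{\bf R},
\end{equation}
where the $t_k$ are real, the $\xi_k,\xi_k'$ are functions on $\F_2^{2\nu}$, and
\[
\|{\bf R}\|_*+\sum_{k=1}^H\Big(|t_k|\big(\|\xi_k\|_{L^1}+\|\xi_k'\|_{L^1}\big)+\|\xi_k\|_{L^2}^2+\|\xi_k'\|_{L^2}^2\Big)\le\eta.
\]
To rule out such decompositions we use a counting argument in the style of matrix rigidity \citep{Valiant}.

\begin{lemma}\label{lem:rigid}
There is $c_0\in(0,\frac1{100}]$ with the following property. For every $\Delta\ge1$ and every orthogonal $\Delta\times\Delta$ matrix ${\bf U}$, some ${\bf S}\in\{0,1\}^{\Delta\times\Delta}$ cannot be written as
\[
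{\bf S}={\bf S}_0+{\bf U}\Xi+\Xi'{\bf U}+{\bf Q}
\]
with at most $c_0\Delta^2$ non-zero entries in ${\bf S}_0$, with $|\Xi|_1,|\Xi'|_1\le c_0\Delta^2$, and with $\|{\bf Q}\|_*\le c_0\Delta^{3/2}$.
\end{lemma}

\begin{proof}
Put $n=\Delta^2$. Round the entries of $\Xi$ towards zero to multiples of $1/30$. The Frobenius error is at most $\Delta/30$. For any $\beta>0$, the number of possible results is at most
\[
e^{30c_0\beta n}\Big(\sum_{k\in\mathbb{Z}}e^{-\beta|k|}\Big)^n.
\]
This is at most $e^{n/100}$ if we choose $\beta$ large and then $c_0$ small. The same holds for $\Xi'$.

For ${\bf Q}$ we use two standard facts \citep[Chapter 7]{Vershynin}. Sudakov's inequality states that a bounded set $K$ can be covered by $\mathcal{N}$ Euclidean balls of radius $\rho$, where $\rho\sqrt{\log\mathcal{N}}\le C\,\E\sup_{{\bf Q}\in K}\langle\Gamma,{\bf Q}\rangle$ and $\Gamma$ is standard Gaussian. Also $\E\|\Gamma\|_2\le2\sqrt\Delta$ for a standard Gaussian $\Delta\times\Delta$ matrix. For our nuclear-norm ball, the expected supremum is therefore at most $2c_0n$. With $\rho=\Delta/30$ we get $\log\mathcal{N}\le Cc_0^2n\le n/100$ for small $c_0$.

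So there is a fixed family of at most $e^{3n/100}$ matrices ${\bf B}$ such that every representable ${\bf S}$ has $\|{\bf S}-{\bf S}_0-{\bf B}\|_F\le\Delta/10$ for one of them. At most $n/25$ entries of this difference have modulus $\frac12$ or more. Hence ${\bf S}$ differs from the rounding of ${\bf B}$ to $\{0,1\}$ in at most $(\frac1{25}+c_0)n\le n/20$ entries. A Hamming ball of radius $n/20$ has at most $e^{n/5}$ points. The number of representable matrices is therefore at most $e^{0.23n}<2^n$.
\end{proof}

\begin{lemma}\label{lem:graph}
Put $c_1=c_0/2$. For every power of two $\Delta\le d$ there is a graph $G$ that has no $(H,\eta)$-decomposition with $H\le c_1d\Delta$ and $\eta\le c_1/\sqrt\Delta$.
\end{lemma}

\begin{proof}
Split each index as $i=(i',b)$, where $i'$ consists of the first $\log_2\Delta$ bits. Let ${\bf H}=[(-1)^{i'\cdot a'}]_{i',a'}$, a symmetric matrix, and let ${\bf S}$ be given by Lemma \ref{lem:rigid} for ${\bf U}={\bf H}/\sqrt\Delta$. Clearly ${\bf S}\ne{\bf 0}$. Let the adjacency matrix $M{\bf A}_G$ be block diagonal, with a copy of ${\bf S}$ for each of the $d/\Delta$ values of $b$. Then $M\le d\Delta$.

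Suppose (\ref{eq:dec}) holds. Expand it as
\[
{\bf A}_G=\sum_kt_k^2\be_{i_k}\be_{j_k}^\tsp+\sum_kt_k\hat\xi_k\be_{j_k}^\tsp+\sum_kt_k\be_{i_k}\hat\xi_k'^\tsp+{\bf Q},\qquad{\bf Q}={\bf R}+\sum_k\hat\xi_k\hat\xi_k'^\tsp.
\]
For any function $\xi$, the part of $\hat\xi$ in block $b$ equals ${\bf H}{\bf p}$, where
\[
p_{a'}=d^{-1}\sum_{a''}\xi(a',a'')(-1)^{b\cdot a''},\qquad\text{so that}\qquad\sum_{a'}|p_{a'}|\le\|\xi\|_{L^1}.
\]
Restricting to the $b$-th diagonal block therefore gives
\[
{\bf S}/M={\bf S}_b+{\bf H}\Xi_b+\Xi_b'{\bf H}+{\bf Q}_b.
\]
Each term of the first three sums meets at most one diagonal block. Also, the nuclear norms of the diagonal blocks of ${\bf Q}$ sum to at most $\|{\bf Q}\|_*$. So the matrices ${\bf S}_b$ have at most $H$ non-zero entries in total, and the numbers $\eta_b=|\Xi_b|_1+|\Xi_b'|_1+\|{\bf Q}_b\|_*$ sum to at most $\eta$.

By Markov's inequality, some block has both at most $2H\Delta/d\le c_0\Delta^2$ non-zero entries in ${\bf S}_b$ and $\eta_b\le2\eta\Delta/d$. For this block, $M\eta_b\le2\eta\Delta^2\le c_0\Delta^{3/2}$. Multiplying its identity by $M$ and substituting ${\bf H}=\sqrt\Delta\,{\bf U}$ contradicts Lemma \ref{lem:rigid}.
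\end{proof}

The next lemma turns an almost optimal layer into a decomposition. We write $t_k,u_k,v_k$ for the components of $\bw_k$.

\begin{lemma}\label{lem:layer}
Let $G$ be any non-empty graph and $\epsilon\ge0$. Suppose
\[
\sum_{k=1}^H\bw_k\bw_k^\tsp\preceq{\bf P}_G\qquad\text{and}\qquad\sum_{k=1}^H\E_\ell\min\{\ell(\bw_k)^2,t_k^2\}\ge1-\epsilon.
\]
Then $G$ has an $(H,C\epsilon)$-decomposition whose $k$-th term is $\hat u_k\hat v_k^\tsp$.
\end{lemma}

\begin{proof}
Choose further vectors $\bw_k$, $k>H$, such that the sum of $\bw_k\bw_k^\tsp$ over all $k$ equals ${\bf P}_G$. Summing over all $k$, we then have $\sum_kt_k^2=1$, $\sum_k\ell(\bw_k)^2=1$ for each $\ell$, and $\sum_k\hat u_k\hat v_k^\tsp={\bf A}_G$. The identity $|x-y|=x+y-2\min\{x,y\}$ gives
\[
\sum_{k\le H}\dfc(\bw_k)\le2\epsilon.
\]
The second hypothesis also gives $\sum_{k>H}\E_\ell\,\ell(\bw_k)^2\le\epsilon$. Hence ${\bf R}=\sum_{k>H}\hat u_k\hat v_k^\tsp$ satisfies
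\[
\|{\bf R}\|_*\le\tfrac12\sum_{k>H}\big(\|u_k\|_{L^2}^2+\|v_k\|_{L^2}^2\big)\le12\epsilon.
\]
Now apply Lemma \ref{lem:sound} to $\bw_1,\dots,\bw_H$.
\end{proof}

\subsection{Proof of Theorem \ref{th:lower}}\label{app:lowerproof}

With $c$ small, $N\le H\le cN^2$ forces $N$ to be large. Let $d$ be the largest power of four with $144d+2\le N$, so $d\ge N/600$. Let $\Delta$ be the least power of two with $H\le c_1d\Delta$. Then $\Delta\le d$ if $c$ is small, and $\Delta\le CH/N$. Take $G$ from Lemma \ref{lem:graph}. Then
\begin{equation}\label{eq:key}
\text{every $(H,\eta)$-decomposition of $G$ has}\quad\eta\ge c\sqrt{N/H}.
\end{equation}

Let $\Lambda$ be the list of the $144d+2$ linear forms $\pm t$, $\pm\ell$ and $\pm\ell\pm t$. There will be one training input $\bx_\lambda$ for each $\lambda\in\Lambda$, and we repeat points to reach exactly $N$. Feedforward ReLU networks are positively homogeneous in $\bx$, so any input can be rescaled together with its label. We may therefore ignore the requirement $\|\bx_l\|_2\le1$. Narrower networks are padded with zero neurons to width $H$. Define
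\[
g(\bw)=\E_\ell\min\{|\ell(\bw)|,|t|\}=\E_\ell\big(|\ell(\bw)|+|t|-\tfrac12|\ell(\bw)+t|-\tfrac12|\ell(\bw)-t|\big).
\]
The function $g$ is a fixed linear combination of the functions $[\lambda(\bw)]_+$, $\lambda\in\Lambda$. It satisfies
\begin{equation}\label{eq:g}
g({\bf c}_{ij})=1,\qquad g(\bw)^2\le\E_\ell\min\{\ell(\bw)^2,t^2\}.
\end{equation}

{\bf Inputs for (a) and (b):} Identify each form with its coefficient vector and put $\bx_\lambda={\bf P}_G^{1/2}\lambda$. If $\bW^{[0]}$ has rows $\boldsymbol\omega_k^\tsp$, put $\bw_k={\bf P}_G^{1/2}\boldsymbol\omega_k$. Neuron $k$ then takes the value $[\lambda(\bw_k)]_+$ at $\bx_\lambda$. If $\|\bW^{[0]}\|_2\le1$, then $\sum_k\bw_k\bw_k^\tsp\preceq{\bf P}_G$, and in particular $\sum_kt_k^2\le1$.

The {\em reference layer} has one neuron for each edge of $G$, with $\boldsymbol\omega_{ij}=({\bf P}_G^{1/2})^+{\bf c}_{ij}/\sqrt M$. Its spectral norm is $1$, since $\sum\boldsymbol\omega_{ij}\boldsymbol\omega_{ij}^\tsp$ is a projector. It has $\bw_{ij}={\bf c}_{ij}/\sqrt M$, since these codewords lie in the range of ${\bf P}_G$.

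{\bf Part (a):} Follow the reference layer by identity matrices, which pass non-negative vectors through the later ReLUs unchanged. End with a matrix of norm $1$ that maps the span of the training activations isometrically into $\R^N$. Let the labels ${\bf y}_\lambda$ be the outputs of this network. For each $\ell$ define
\[
\rho_\ell(\bw)=2[t]_+^2+\sum_{\pm}\big([\pm\ell(\bw)]_+-[\pm\ell(\bw)-t]_+\big)^2.
\]
For $t>0$ this equals $2t^2+\min\{\ell(\bw)^2,t^2\}$, and for $t\le0$ it is at most $2t^2$. In particular $\rho_\ell({\bf c}_{ij})=3$, and so
\[
2\|{\bf y}_t\|_2^2+\sum_\pm\|{\bf y}_{\pm\ell}-{\bf y}_{\pm\ell-t}\|_2^2=3.
\]

Take an interpolating network with $H$ first-layer neurons and $\prod_j\|\bW^{[j]}\|_2\le1+\epsilon$, where $\epsilon\ge0$. By homogeneity we may assume $\|\bW^{[0]}\|_2=1$. The map from first-layer activations to outputs is then $(1+\epsilon)$-Lipschitz and sends ${\bf 0}$ to ${\bf 0}$. Hence, for every $\ell$,
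\[
3(1+\epsilon)^{-2}\le\sum_k\rho_\ell(\bw_k)\le2+\sum_k\min\{\ell(\bw_k)^2,t_k^2\}.
\]
The last sum is therefore at least $1-6\epsilon$. Lemma \ref{lem:layer} and (\ref{eq:key}) give $\epsilon\ge c\sqrt{N/H}$.

{\bf Part (b):} Follow the reference layer by the unit output vector whose entries are all $M^{-1/2}$, and let the labels be the outputs. For a network with output weights $a_k$, the number $\sum_ka_kg(\bw_k)$ is a fixed linear combination of its training outputs. It equals $1$ for the reference network, and hence for every interpolating network.

Suppose an interpolating network has width $H$ and norm product at most $1+\epsilon$. We may assume $\|\bW^{[0]}\|_2\le1$ and $\|{\bf a}\|_2\le1+\epsilon$. The Cauchy--Schwarz inequality and (\ref{eq:g}) give
\[
\sum_k\E_\ell\min\{\ell(\bw_k)^2,t_k^2\}\ge\sum_kg(\bw_k)^2\ge(1+\epsilon)^{-2}\ge1-2\epsilon.
\]
Again Lemma \ref{lem:layer} and (\ref{eq:key}) give $\epsilon\ge c\sqrt{N/H}$.

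{\bf Part (c):} Give the space of vectors $\bw$ the Euclidean norm
\[
\|\bw\|_\circ^2=\tfrac12\big(t^2+\E_\ell\,\ell(\bw)^2\big)+\|u\|_{L^2}^2+\|v\|_{L^2}^2.
\]
Work in orthonormal coordinates for this norm, and let $\bx_\lambda$ be the vector representing the form $\lambda$. A neuron with incoming weights $\bw_k$ and outgoing weights ${\bf a}_k\in\R^{2d+1}$ contributes ${\bf a}_k[\lambda(\bw_k)]_+$ to the output at $\bx_\lambda$, and $\|\bw_k\|_\circ^2+\|{\bf a}_k\|_2^2$ to $\Omega$.

Put $\Phi(\bw)=(g(\bw),\hat u,\hat v)\in\R^{2d+1}$. By (\ref{eq:g}),
\begin{equation}\label{eq:slack}
\|\bw\|_\circ^2-\|\Phi(\bw)\|_2^2\ge\tfrac12\dfc(\bw),\qquad\|{\bf c}_{ij}\|_\circ^2=\|\Phi({\bf c}_{ij})\|_2^2=3.
\end{equation}
Let the labels be the outputs of the network with $\bw_{ij}={\bf c}_{ij}/\sqrt M$ and ${\bf a}_{ij}=\Phi(\bw_{ij})$ for $(i,j)\in G$. This network has $\Omega=6$.

Each coordinate of $\Phi$ is a fixed linear combination of the functions $[\lambda(\bw)]_+$. So every interpolating network satisfies
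\begin{equation}\label{eq:moment}
\sum_k{\bf a}_k\Phi(\bw_k)^\tsp=\frac1M\sum_{(i,j)\in G}\Phi({\bf c}_{ij})\Phi({\bf c}_{ij})^\tsp.
\end{equation}
The right side has trace $3$. Therefore
\[
\Omega-6=\sum_k\|{\bf a}_k-\Phi(\bw_k)\|_2^2+\sum_k\big(\|\bw_k\|_\circ^2-\|\Phi(\bw_k)\|_2^2\big).
\]
By (\ref{eq:slack}), this shows that $\Omega^\star=6$.

Suppose the width is $H$ and $\Omega\le6(1+\epsilon)$ with $0\le\epsilon\le1$. Then
\[
\sum_k\|{\bf a}_k-\Phi(\bw_k)\|_2^2\le6\epsilon,\qquad\sum_k\dfc(\bw_k)\le12\epsilon,\qquad\sum_kt_k^2\le24.
\]
Let ${\bf a}_k^u$ be the block of ${\bf a}_k$ in the position of $\hat u$. One block of (\ref{eq:moment}) reads ${\bf A}_G=\sum_k{\bf a}_k^u\hat v_k^\tsp$. By Lemma \ref{lem:sound} and the first two bounds, we can write ${\bf a}_k^u=t_k\be_{i_k}+\hat\xi_k$ and $\hat v_k=t_k\be_{j_k}+\hat\xi_k'$ with
\[
\sum_k\big(\|\xi_k\|_{L^2}^2+\|\xi_k'\|_{L^2}^2\big)\le C\epsilon.
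\]
The Cauchy--Schwarz inequality and the third bound give $\sum_k|t_k|(\|\xi_k\|_{L^1}+\|\xi_k'\|_{L^1})\le C\sqrt\epsilon$. We have an $(H,C\sqrt\epsilon)$-decomposition with ${\bf R}={\bf 0}$, and (\ref{eq:key}) gives $\epsilon\ge cN/H$. \qed

\section{Geometry of the Global Model - Proof of Theorems \ref{th:rkbs} and \ref{th:path}}\label{app:geometry}

Given networks $\Theta,\tilde\Theta$ and $p\in[0,1]$, let ${\bf J}$ denote the isometry ${\bf y}\mapsto(\sqrt p\,{\bf y},\sqrt{1-p}\,{\bf y})$. Define the {\em mixture} ${\rm Mix}_p(\Theta,\tilde\Theta)$ as follows. Each edge carries $\diag(\bW^{[i,j]},\tilde\bW^{[i,j]})$, multiplied on the right by ${\bf J}$ if $i$ is the input node and on the left by ${\bf J}^\tsp$ if $j$ is the output node. The hidden biases are $(\sqrt p\,\bb^{[j]},\sqrt{1-p}\,\tilde\bb^{[j]})$, and the output bias is $p\bb^{[D-1]}+(1-p)\tilde\bb^{[D-1]}$.

By homogeneity and induction over the nodes, the hidden states of the mixture are $(\sqrt p\,\bz^{[j]},\sqrt{1-p}\,\tilde\bz^{[j]})$, and its output is $p{\bf f}(\cdot;\Theta)+(1-p){\bf f}(\cdot;\tilde\Theta)$. Its matrix at node $j$ is $\diag(\bW^{[j]},\tilde\bW^{[j]})$ multiplied by contractions. Hence a mixture of two networks in $(1+\epsilon)\mathbb{W}$ lies in $(1+\epsilon)\mathbb{W}$.

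\begin{proof}[Proof of Theorem \ref{th:rkbs}]
Mixtures show that $\mathcal{F}$ is convex, and negating the parameters of the output node shows that it is symmetric. Its members are continuous and uniformly bounded on $\mathbb{X}$. A closed, bounded, convex, symmetric subset of a Banach space is the unit ball of a complete norm on its span. Applying this to $\overline{\mathcal{F}}$ defines $\mathcal{B}$. Point evaluations are continuous because the unit ball is uniformly bounded.

By Theorem \ref{th:rep} with $\epsilon=0$, every tuple of training outputs attained in $\mathcal{F}$ is attained by a network in $\mathbb{W}$ with all hidden widths equal to $(N+1)(2N+1)$. These networks form a compact set, so the set of such tuples is closed. It is therefore also the set of training outputs of $\overline{\mathcal{F}}$. Apply this to ${\bf f}/\|{\bf f}\|_{\mathcal{B}}$; the case ${\bf f}={\bf 0}$ is trivial.
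\end{proof}

\begin{proof}[Proof of Theorem \ref{th:path}]
{\bf Pruning:} Starting at $\Theta_0$, move each $\bW^{[i,j]}$ linearly to $\Pi_j\bW^{[i,j]}\Pi_i$. This keeps all training states fixed and stays in $\mathbb{W}$. Next take the sparse multiplicities ${\bf s}^{[j]}$ from the proof of Theorem \ref{th:rep}, and reweight by rescaling with multiplicities $(1-p){\bf 1}+p\,{\bf s}^{[j]}$ as $p$ runs from $0$ to $1$. The hypothesis of Lemma \ref{lem:reweight} holds throughout with $\delta=\epsilon/2$. The path is continuous, since ${\bf C}_j$ remains invertible on $\mathcal{U}_j$. It keeps the training outputs fixed and stays in $(1+\epsilon)\mathbb{W}$. It ends at a network $\Theta_0'$ in which all but at most $H/3$ neurons of each node have zero weights and bias. Construct $\Theta_1'$ from $\Theta_1$ in the same way.

{\bf Exchange:} Suppose two networks $\Theta,\tilde\Theta\in(1+\epsilon)\mathbb{W}$ occupy disjoint sets of neurons in each hidden node. Join them by the three paths
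\[
{\rm Mix}_1(\Theta,p\tilde\Theta),\qquad{\rm Mix}_{1-p}(\Theta,\tilde\Theta),\qquad{\rm Mix}_0((1-p)\Theta,\tilde\Theta),\qquad0\le p\le1,
\]
where $p\tilde\Theta$ has all parameters multiplied by $p$. The result is a straight path in $(1+\epsilon)\mathbb{W}$. Exchanging $\Theta_0'$ for a copy of $\Theta_1'$ placed on unused neurons proves the first assertion.

If $\Theta_1$ has the same widths as $\Theta_0$, place the copy on neurons used by neither $\Theta_0'$ nor $\Theta_1'$. There are at least $H/3$ of these in each node. Then exchange the copy for $\Theta_1'$ and reverse the pruning of $\Theta_1$. The training outputs are constant during these last two stages.

{\bf Converse:} Choose $d$ as in Appendix \ref{app:lowerproof}. For small $c$ we have $H\le d^2$. Take any graph $G$ with exactly $H$ edges and build the training set of part (b) from it. The reference network interpolates this set.

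For any interpolating network in the stated set, the argument of part (b) with $\epsilon=0$ and Lemma \ref{lem:layer} give an $(H,0)$-decomposition. That is,
\[
{\bf A}_G=\sum_{k=1}^H\hat u_k\hat v_k^\tsp,\qquad\hat u_k\hat v_k^\tsp=t_k^2\be_{i_k}\be_{j_k}^\tsp.
\]
Since ${\bf A}_G$ has $H$ non-zero entries, $k\mapsto(i_k,j_k)$ is a bijection onto $G$ and $t_k^2=1/H$. The matrix $\hat u_1\hat v_1^\tsp$ is therefore a continuous function on the set of interpolating networks that takes finitely many values. Swapping the first two neurons changes its value, so the set is disconnected.
\end{proof}

\end{document}
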